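# UNIT-WEIGHT CORESETS OF REPEATED AND GAUSSIAN EVIDENCE: THE SHARP INFORMATION COST OF DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the posterior cost of deleting evidence when the remainder cannot be reweighted. Let $n$ conditionally i.i.d. observations from a Bayesian model carry mutual information $\mathcal I$ about its parameter, and retain a fixed fraction $\rho$. Uniform deletion has worst-case expected Kullback–Leibler (KL) loss $(1-\rho)\mathcal I$. We construct subsets with expected loss at most

$$\big((1-\sqrt\rho)^2+o(1)\big)\,\mathcal I+o(1)$$

in two settings. The first allows any prior and any finite alphabet whose symbols have expected counts $\omega(\log n)$ under every hypothesis. The second is Gaussian location evidence in dimension $o(n/\log n)$, under any prior with finite second moment. Halving the evidence then costs asymptotically at most 8.6% of the information, instead of 50%. As the alphabet or dimension grows, this constant is worst-case optimal, even against exhaustive search. It returns to $1-\rho$ if expected counts $o(\log n)$ or dimension $\omega(n)$ are allowed. For general models with positive densities, the smaller constant applies to the information held by any histogram with expected counts $\omega(\log n)$.

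## 1 INTRODUCTION

A reader who is shown part of the evidence treats that part as the whole. Three questions decide whether such a summary can be faithful. How much must the best subset lose? Can that loss be attained without searching over subsets? Does the selector need to know the reader's model?

Anonymous (2027) formulates this problem as the choice of a *unit-weight posterior coreset*: exactly $k$ of $n$ observations, each counted once. That work compares a range-minimizing subset with the best subset. It does not bound the loss of the best subset, and its Appendix C.4 shows that arbitrary score vectors admit no small bound. We consider evidence that is generated by the Bayesian model used to read it.

The first contribution is a bound in terms of information alone. When observations repeat sufficiently often, or are Gaussian in moderate dimension, retaining a fraction $\rho$ costs at most a fraction $(1-\sqrt\rho)^2$ of the mutual information, up to explicit errors (Theorems 1 and 3). For a small deleted fraction $\delta$, this is about $\delta^2/4$, whereas uniform deletion can cost $\delta$. Neither the number of hypotheses nor the smallest posterior mass enters, and the posterior need not be approximately normal.

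The second contribution identifies the exact worst case. The constant cannot be improved, and for finite alphabets it changes to $1-\rho$ at the scale of $\log n$ repetitions per symbol (Theorem 4). In the extremal model, even a perfectly balanced sample, with log-likelihood $\rho$ times the full one, pays $1-\rho$. Reproducing the data in proportion is therefore insufficient.

Finally, the selector for repeated evidence uses only forecasts of the next observation. One subset serves every Bayesian reader satisfying the repetition condition, with an explicit charge for forecast mismatch (Corollary 5).

## 2 DELETION UNDER AN ARBITRARY PRIOR

Let $\theta\sim\pi$ and, given $\theta$, let $X=(X_1,\ldots,X_n)$ be i.i.d. with strictly positive density $f_\theta$. Assume $n\ge2$ and $\mathcal I=I(\theta;X)<\infty$. With natural logarithms, write

$$Q_S(d\theta)\propto\pi(d\theta)\prod_{i\in S}f_\theta(X_i),\quad P=Q_{[n]},\quad L(S)=D_{\rm KL}(P\|Q_S),\quad L_*=\min_{|S|=k}L(S).$$

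Put $\rho=k/n$ and $\delta=1-\rho$. For $m$ hypotheses this is the additive model of Anonymous (2027), with base logits $\log\pi$ and log-likelihood atoms. In that case $\mathcal I\le\log m$.

A *selector* chooses $S$ with $|S|=k$ from $X$ and independent randomness. Expectations include $\theta$, $X$, and that randomness. Uniform deletion satisfies the classical bound (Lemma 7)

$$\mathbb E L(S)\le(1-\rho)\mathcal I.\tag{1}$$

### 2.1 Repeated evidence

Partition the sample space into $K$ cells. Let $Y_i$ be the cell containing $X_i$, and $p_\theta(a)$ the probability of cell $a$. A *forecaster* supplies positive distributions $\bar q_i$ on the cells, each depending on $Y_1,\ldots,Y_{i-1}$. Its risks are $R_i=\mathbb E D_{\rm KL}(p_\theta\|\bar q_i)$. If $\bar q$ is the joint law defined by its forecasts, the chain rule gives

$$\sum_iR_i=I(\theta;Y)+D_{\rm KL}(\operatorname{Law}(Y)\|\bar q).\tag{2}$$

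**Theorem 1 (Deletion from forecasts).** *Fix $\rho_0\in(0,1)$ and let $\rho\ge\rho_0$. Suppose that $p_\theta(a)\ge\lambda/n>0$ for all $\theta,a$, and put $\varepsilon=(\log n/\lambda)^{1/3}$. For every forecaster and every schedule $c\in[0,1]^n$ with $\sum_i(1-c_i)^2=k$, there is a selector such that*

$$\mathbb E L(S)\le\sum_{i=1}^n(c_i^2+C\varepsilon)R_i+(1-\rho+C\varepsilon)\,I(\theta;X\mid Y)+\frac Cn.\tag{3}$$

*The constant $C$ depends only on $\rho_0$. The selector uses only $Y$, the forecasts, $c$, $\lambda$, and $\rho_0$.*

Taking Bayes forecasts and $c_i=1-\sqrt\rho$ gives the main consequence.

**Corollary 2 (Square-root law).** *Under the assumptions of Theorem 1, some selector satisfies*

$$\mathbb E L(S)\le(1-\sqrt\rho)^2I(\theta;Y)+(1-\rho)I(\theta;X\mid Y)+C\varepsilon\mathcal I+C/n.\tag{4}$$

*For a finite alphabet with all symbol probabilities at least $\lambda/n$, take $Y=X$. The bound becomes $((1-\sqrt\rho)^2+C\varepsilon)\mathcal I+C/n$.*

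**Why it holds.** For a forecast $q$ near $p_\theta$, consider

$$\left(\frac{q(Y_i)}{p_\theta(Y_i)}\right)^{c}\exp\{c(1-c)D_{\rm KL}(q\|p_\theta)\}.$$

To second order, this factor has conditional mean one and expected negative logarithm $c^2D_{\rm KL}(p_\theta\|q)$. As a function of $\theta$, it removes $c$ copies of the observed symbol and $c(1-c)$ copies of the forecast distribution. The mass left is $(1-c)^2$. Summing over time prescribes how many observations to delete from each cell, and repetition makes that prescription feasible. Appendix B gives the proof, including hypotheses far from the forecasts, where the second-order calculation fails.

**Continuous observations.** Consider any prior on densities on $[0,1]$ with a common Lipschitz constant and a common positive lower bound. Use $K$ equal cells. Comparison with the uniform density within each cell gives $I(\theta;X\mid Y)=O(n/K^2)$. With $K\asymp n^{2/3}$, Eq. (4) becomes $((1-\sqrt\rho)^2+o(1))\mathcal I+o(1)$.

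**Schedules and computation.** For $Y=X$ and Bayes forecasts, the schedule $c_i=\mathbf 1\{i>k\}$ makes $\sum_i c_i^2R_i$ exactly the cost of uniform deletion. The best schedule is therefore never worse, up to the error terms. For positive risks it has the form $c_i=t/(t+R_i)$. Given the forecasts, selection takes $O(nK\log(2K))$ arithmetic operations.

### 2.2 Gaussian evidence

In high dimension a histogram may hold little information. For Gaussian evidence, linear balancing replaces repetition.

**Theorem 3 (Gaussian square-root law).** *Let $X_i\mid\theta\sim N(\theta,I_d)$, where $\pi$ is any prior with finite second moment. For $\rho\ge\rho_0>0$, some selector satisfies*

$$\mathbb E L(S)\le\left((1-\sqrt\rho)^2+C\,\frac{(d+\log n)\log n}{n}\right)\mathcal I+\frac Cn,\tag{5}$$

*where $C$ depends only on $\rho_0$.*

The proof is a continuous-time version of the same argument (Appendix C).

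When the errors in Eqs. (4) and (5) and the term $I(\theta;X\mid Y)$ are negligible, a KL allowance $\tau\ll\mathcal I$ permits about $2n\sqrt{\tau/\mathcal I}$ deletions. Equation (1) permits $n\tau/\mathcal I$. For $m$ hypotheses and a fixed allowance, the guaranteed number rises from order $n/\log m$ to order $n/\sqrt{\log m}$.

## 3 SHARPNESS AND THE REPETITION THRESHOLD

Fix $\rho\in(0,1)$ and take $k=\lceil\rho n\rceil$. For a class $\mathcal M$ of models, define

$$\Gamma_n(\mathcal M)=\sup\{\mathbb E L_*/\mathcal I:\ \text{models in }\mathcal M\text{ with }\mathcal I\ge1\}.$$

Let $\mathcal F(\lambda)$ contain the models with finitely many hypotheses and symbols in which all symbol probabilities are at least $\lambda/n>0$. Let $\mathcal G(d)$ contain the models of Theorem 3. Write $a_n\ll b_n$ for $a_n/b_n\to0$.

**Theorem 4 (Exact worst-case cost).** *As $n\to\infty$,*

$$\Gamma_n(\mathcal F(\lambda_n))\to\begin{cases}(1-\sqrt\rho)^2,&\log n\ll\lambda_n\ll n,\\1-\rho,&\lambda_n\ll\log n,\end{cases}$$

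$$\Gamma_n(\mathcal G(d_n))\to\begin{cases}(1-\sqrt\rho)^2,&1\ll d_n\ll n/\log n,\\1-\rho,&d_n\gg n.\end{cases}$$

*In all four cases, replacing $L_*$ by the loss of uniform deletion gives the limit $1-\rho$.*

The first construction mixes a null hypothesis with many weak signals. A subset that preserves the apparent signal direction overstates the probability that a signal exists. Reconciling the two costs $(1-\sqrt\rho)^2\mathcal I$ to leading order. In the second construction, the evidence is the near absence of one symbol, and a shorter list cannot make that absence equally convincing. Appendix D gives both.

## 4 FROM ONE SUBSET TO MANY READERS

Let an answer be a finite-valued function of $\theta$. Its posterior logits need not be additive, since the rest of $\theta$ is integrated out.

**Corollary 5 (Transfer and decisions).** *Fix $\rho\ge\rho_0$, a partition, $\lambda$, and a forecaster. One selector has the following property. For every model satisfying the cell condition of Theorem 1, with data drawn from that model,*

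$$\mathbb E L(S)\le\mathcal B:=\big((1-\sqrt\rho)^2+C\varepsilon\big)\big[I(\theta;Y)+D_{\rm KL}(\operatorname{Law}(Y)\|\bar q)\big]+(1-\rho+C\varepsilon)I(\theta;X\mid Y)+C/n.$$

*The probability that an answer leads all others by posterior probability at least $g>0$ under $Q_S$, yet is not the unique winner under $P$, is at most $2\mathcal B/g^2$.*

The first statement combines Eqs. (2) and (3). On the event in the second, $\mathrm{TV}(P,Q_S)\ge g/2$. Pinsker's inequality gives $L(S)\ge g^2/2$, and Markov's inequality finishes the proof.

## 5 RELATED WORK

**Positioning.** Anonymous (2027) supplies the problem and a guarantee relative to $L_*$. The results here bound $L_*$ itself. Weighted Bayesian coresets can be far smaller, because their weights restore the deleted precision (Huggins et al., 2016; Campbell, 2024). Unweighted selection has been analyzed for point estimates and empirical risk (Ma et al., 2018; Hanneke et al., 2025), and for Langevin training with averaged losses (Inane et al., 2026). Bansal et al. (2026) study posterior distortion when the reader conditions correctly on a summary. Our reader makes no correction for selection. Equation (1) follows from the diminishing returns of information (Krause & Guestrin, 2005).

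The closest earlier phenomenon is sample amplification (Axelrod et al., 2020; 2022). In many $d$-parameter families, $n$ samples can be transformed to resemble $n+\Theta(n/\sqrt d)$ samples, and one method for doing so uses a learned distribution. That work matches sampling laws and may create observations. Our selector must use the given observations and preserve their posterior.

The proofs use several established ideas: fractional powers of likelihood ratios (Zhang, 2006), the information–estimation identity (Duncan, 1970), dependent rounding (Srinivasan, 2001), and balanced sampling (Deville & Tillé, 2004). The new step is a supermartingale whose dependence on $\theta$ can be realized by deletion.

**Limitations.** The bounds average over a correctly specified model with conditionally independent evidence. They do not certify a language model that fails to be Bayesian. Theorem 4 concerns the worst model in each class, and particular models may lose much less. The constants $C$ are not optimized. The windows $\lambda\asymp\log n$ and $n/\log n\lesssim d\lesssim n$ remain open.

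## 6 CONCLUSION

For well-repeated evidence and moderate-dimensional Gaussian evidence, selection removes the first-order cost of deletion. As the alphabet or dimension grows, the exact worst-case fraction of information lost is $(1-\sqrt\rho)^2$. With rare symbols or dimension far above $n$, exhaustive search has the same worst case as uniform deletion.

## A NOTATION AND ELEMENTARY TOOLS

All spaces are standard Borel and densities are jointly measurable. Write $T=[n]\setminus S$ and $\omega$ for the selector's randomness. Constants $C$ depend only on $\rho_0$ and may change between lines.

**Lemma 6 (Deletion tilts).** *If $W=g(X,\omega)/\prod_{i\in T}f_\theta(X_i)$ with $g>0$, then $\mathbb E L(S)\le\mathbb E[W-1-\log W]$.*

*Proof.* Given $(X,\omega)$, the law of $\theta$ is $P$, and $dQ_S/dP=W/\mathbb E_PW$. Thus $L(S)=\log\mathbb E_PW-\mathbb E_P\log W$. Apply $\log x\le x-1$. □

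Let $f(\cdot\mid\cdot)$ denote conditional densities of the data for a fixed index set, with $\theta$ integrated out.

**Lemma 7 (Deletion within cells).** *Suppose $T$ depends only on $(Y,\omega)$ and $\Pr(i\in T\mid Y)\le\delta'$ for every $i$. Put*

$$W_2=\frac{f(X_T\mid Y,X_S)}{\prod_{i\in T}f_\theta(X_i\mid Y_i)}.$$

*Then $\mathbb E[W_2\mid\theta,Y,\omega]=1$ and $-\mathbb E\log W_2\le\delta' I(\theta;X\mid Y)$.*

*Proof.* Integrating over $X_T$ proves the first claim. For the second, condition on $Y=y$ and $\omega$. The observations remain independent given $\theta$, and the mean of $-\log W_2$ is $I(\theta;X_T\mid X_S)$. If $[i-1]\subseteq J$ and $i\notin J$, then

$$I(\theta;X_i\mid X_J)\le I(\theta,X_J;X_i\mid X_{<i})=I(\theta;X_i\mid X_{<i}).$$

The chain rule therefore bounds that mean by $\sum_{i\in T}I(\theta;X_i\mid X_{<i})$. Average over $\omega$ and then $y$. □

With a single cell, $W_2=dQ_S/dP$, which proves Eq. (1).

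**Lemma 8 (Dependent rounding).** *If a real vector $x$ has integer sum, there is a random $\xi$ with the same sum, $\xi_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$, $\mathbb E\xi=x$, and*

$$\mathbb E e^{\langle v,\xi-x\rangle}\le\exp\Big(\tfrac14\sum_{j:x_j\notin\mathbb Z}v_j^2\Big)\quad\text{for all }v.$$

*Proof.* Subtract integer parts and discard integral coordinates. Repeatedly move two fractional coordinates in opposite directions by a mean-zero step that makes one of them integral. If all $v_j$ have one sign, $\prod_j(1+x_j(e^{v_j}-1))$ is concave along each move. Its initial value therefore bounds $\mathbb Ee^{\langle v,\xi\rangle}$, and Hoeffding's lemma gives the claim with constant $1/8$. For general $v$, separate the two signs and apply Cauchy–Schwarz. □

## B PROOF OF THEOREM 1

### B.1 The selector

Multiplying $\varepsilon$ by ten only changes $C$, so take $\varepsilon^3\lambda=1000\log n$. Put $A=48/\rho_0$ and $b=(A+1)\varepsilon$. If $b>\rho_0/4$ or $\delta\le4\varepsilon$, then $\delta\le C\varepsilon$, and uniform deletion suffices by Eqs. (1) and (2). Assume otherwise. Then $2\le\lambda\le n$, $K\le n$, and $\varepsilon\lambda\ge1000\log n$.

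The first $n_0=\lceil\varepsilon n\rceil\le2\varepsilon n$ observations form a pilot sample. Put $n'=n-n_0\ge n/2$. **All sums over $i$ in this appendix run over $i>n_0$.**

Since $k-n_0\le\sum_i(1-c_i)^2\le k$, there is $\zeta\in[1-2b/\rho_0,1]$ such that $\gamma_i=1-\zeta(1-c_i)$ satisfies $\sum_i(1-\gamma_i)^2=k-n_0-bn'$. Set $\kappa_i=\gamma_i(1-\gamma_i)-b$. Then $\gamma_i\in[0,1]$, $|\kappa_i|\le1$, and

$$\sum_i(\gamma_i+\kappa_i)=n-k,\qquad\sum_i(1-\gamma_i-\kappa_i)=k-n_0\ge\frac{\rho_0n}2,\qquad\gamma_i-\kappa_i\le c_i^2+C\varepsilon.\tag{6}$$

Let $\hat p$ be the pilot's empirical distribution, and let $G_0$ be the event $\min_a\hat p(a)\ge\lambda/(2n)$. On $G_0$, let $\mathcal C$ be the set of probability vectors between $e^{-\varepsilon}\hat p$ and $e^\varepsilon\hat p$, and put

$$q_i=\arg\min_{q\in\mathcal C}D_{\rm KL}(q\|\bar q_i).$$

This is a rescaled and clipped copy of $\bar q_i$, computable by sorting. The Pythagorean inequality for projection onto a convex set (Csiszár, 1975) gives

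$$D_{\rm KL}(p\|q_i)\le D_{\rm KL}(p\|\bar q_i)\qquad(p\in\mathcal C).\tag{7}$$

Write $\chi_i(a)=\mathbf 1\{Y_i=a\}$. Let $G$ be the event that $G_0$ holds and, for both $w_i=1$ and $w_i=\gamma_i$,

$$\Big|\sum_iw_i(\chi_i(a)-\hat p(a))\Big|\le2\varepsilon n\hat p(a)\quad\text{for all }a.\tag{8}$$

Write $p=p_\theta$, and let $G_1$ be the event that $|\hat p-p|\le\varepsilon p/2$ in every cell. On $G_1$, the event $G_0$ holds and $p\in\mathcal C$.

By Bernstein's inequality, $G_1$ fails at a given cell with probability at most $2e^{-\varepsilon^3\lambda/12}$. The same bound applies to the event $|\sum_iw_i(\chi_i(a)-p(a))|>\varepsilon np(a)/2$. If none of these deviations occurs, Eq. (8) holds. Hence

$$\Pr(G\cap G_1)\ge1-n^{-3}.\tag{9}$$

On $G$, define the target deletion counts

$$x(a)=\sum_i\big(\gamma_i\chi_i(a)+\kappa_iq_i(a)\big).$$

They sum to $n-k$. By Eq. (8) and $|q_i-\hat p|\le2\varepsilon\hat p$,

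$$|x(a)-\delta n\hat p(a)|\le4\varepsilon n\hat p(a),\qquad N(a):=\sum_i\chi_i(a)\ge(1-4\varepsilon)n\hat p(a).$$

Thus $0\le x(a)/N(a)\le\delta+16\varepsilon\le1$.

Round $x$ to $\xi$ by Lemma 8. In each cell $a$, delete $\xi(a)$ of the $N(a)$ non-pilot observations uniformly at random. Outside $G$, use uniform deletion. The selector always retains exactly $k$ observations, and Lemma 7 applies with $\delta'=\delta+16\varepsilon$.

### B.2 The tilt

On $G_0$, put

$$u_i(a)=\log\frac{q_i(a)}{p(a)},\qquad\bar u=\frac1{n'}\sum_iu_i,\qquad Z=\sum_i\big(\gamma_iu_i(Y_i)+\kappa_iD_{\rm KL}(q_i\|p)\big).$$

Up to terms free of $\theta$, $Z$ equals $-\sum_ax(a)\log p(a)$. Define

$$W_1=\begin{cases}\exp(Z+\langle\xi-x,\bar u\rangle)&\text{on }G,\\[2pt]\prod_{j\in T}(np(Y_j))^{-1}&\text{outside }G.\end{cases}$$

In both cases $W_1\prod_{j\in T}p(Y_j)$ is free of $\theta$. Lemma 6 applied to $W_1W_2$, together with Lemma 7, gives

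$$\mathbb EL(S)\le\mathbb EW_1-1-\mathbb E\log W_1+(\delta+16\varepsilon)I(\theta;X\mid Y).\tag{10}$$

Outside $G$ we have $n^{-n}\le W_1\le1$.

### B.3 Domination by a supermartingale

We show that $\mathbb EW_1\le1+n^{-3}$. Define

$$h(s,t)=s\log(s/t)-s+t,\qquad\psi_\gamma(u)=\gamma(e^u-1)-(e^{\gamma u}-1)\ge0.$$

Suppress the argument $a$. Since $q_i$ and $p$ both sum to one, $Z=\sum_aZ_a$, where

$$Z_a=\sum_i\big[\gamma_i(u_i\chi_i-q_i+p)+\kappa_ih(q_i,p)\big].$$

Write $u_i=v+z_i$, with $v=\log(\hat p/p)$ and $z_i=\log(q_i/\hat p)$. On $G_0$ we have $|v|\le\log n$ and $|z_i|\le\varepsilon$. Set

$$g_i=\begin{cases}\gamma_iu_i,&|v|\le A\varepsilon,\\v+\gamma_iz_i,&|v|>A\varepsilon,\end{cases}\qquad M_a=\sum_i\big[g_i\chi_i-p(e^{g_i}-1)\big].$$

Each $g_i$ is determined by $\theta$ and $Y_{<i}$. The $i$th factor of $\exp(\sum_aM_a)$ has conditional mean $ye^{1-y}\le1$, where $y=\sum_ap(a)e^{g_i(a)}$. Therefore

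$$\mathbb E\Big[\mathbf 1_{G_0}\exp\sum_aM_a\Big]\le1.$$

On $G$, Lemma 8 gives $\mathbb E[W_1\mid\theta,Y]\le\exp(Z+|\bar u|^2/4)$. By Eq. (9), it suffices to prove that on $G$,

$$M_a-Z_a\ge\bar u(a)^2/4\quad\text{for every }a.\tag{11}$$

**Cells with $|v|\le A\varepsilon$.** Here $|u_i|\le b$ and

$$M_a-Z_a=\sum_i\big[p\psi_{\gamma_i}(u_i)-\kappa_ih(q_i,p)\big].$$

As functions of $t=e^u$, both $\psi_\gamma(u)$ and $h(t,1)$ vanish with their first derivatives at $t=1$. Their second derivatives are $\gamma(1-\gamma)t^{\gamma-2}$ and $1/t$. It follows that

$$p\psi_{\gamma_i}(u_i)\ge e^{-b}\gamma_i(1-\gamma_i)h(q_i,p)\ge(\kappa_i+3b/4)h(q_i,p).$$

Also $h(q_i,p)\ge pe^{-b}u_i^2/2\ge\lambda u_i^2/(4n)$, and $\sum_iu_i^2\ge n\bar u^2/2$. Hence $M_a-Z_a\ge3b\lambda\bar u^2/32\ge\bar u^2/4$.

**Cells with $|v|>A\varepsilon$.** Use the identity $h(q_i,p)=h(\hat p,p)+v(q_i-\hat p)+h(q_i,\hat p)$. Expansion gives

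$$\begin{aligned}M_a-Z_a={}&(k-n_0)h(\hat p,p)+\hat p\sum_i\psi_{\gamma_i}(z_i)\\&+v\sum_i(1-\gamma_i)(\chi_i-\hat p)-v\sum_i\kappa_i(q_i-\hat p)-\sum_i\kappa_ih(q_i,\hat p).\end{aligned}$$

Put $V=\varepsilon n\hat p|v|$. Because $h(\hat p,p)=\hat p(v-1+e^{-v})\ge\hat p\min\{v^2,|v|\}/3$, the first term is at least $\rho_0AV/6=8V$. The second is nonnegative.

The last three terms have absolute values at most $4V$, $2V$, and $V$. These bounds use Eq. (8), $|q_i-\hat p|\le2\varepsilon\hat p$, and $h(q_i,\hat p)\le\varepsilon^2\hat p$, respectively. Consequently,

$$M_a-Z_a\ge V\ge|v|\log n\ge v^2\ge\bar u^2/4.$$

This proves Eq. (11).

### B.4 The logarithmic cost

Rounding is unbiased, and $|Z|\le Cn\log n$ on $G_0$. Equation (9) therefore gives

$$-\mathbb E\log W_1\le-\mathbb E[Z\mathbf 1_{G_1}]+C/n.$$

The event $G_1$ is determined by $\theta$ and the pilot. Conditioning on the past yields

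$$-\mathbb E[Z\mathbf 1_{G_1}]=\sum_i\mathbb E\big[\mathbf 1_{G_1}\big(\gamma_iD_{\rm KL}(p\|q_i)-\kappa_iD_{\rm KL}(q_i\|p)\big)\big].$$

On $G_1$ we have $|u_i|\le2\varepsilon$. Both divergences, written as sums of $h$, then lie within factors $e^{\pm2\varepsilon}$ of $\sum_ap(a)u_i(a)^2/2$. The $i$th term is thus at most

$$(\gamma_i-\kappa_i+8\varepsilon)\,\mathbb E[\mathbf 1_{G_1}D_{\rm KL}(p\|q_i)]\le(c_i^2+C\varepsilon)R_i,$$

by Eqs. (6) and (7). Substitution in Eq. (10) proves Theorem 1. □

## C PROOF OF THEOREM 3

Put $\varepsilon=(d+\log n)\log n/n$ and $b=C_1\varepsilon$, with $C_1$ the absolute constant chosen below. By Eq. (1), we may assume that $\delta\ge b$ and that $\varepsilon$ is sufficiently small in terms of $\rho_0$. In particular $n$ is large. Set

$$\gamma=1-\sqrt{\rho-b},\qquad\kappa=\gamma(1-\gamma)-b.$$

Then $\gamma+\kappa=\delta$ and $\gamma^2+b\le(1-\sqrt\rho)^2+C\varepsilon$. Since $0\le\gamma\le\delta+b$, we also have $|\kappa|\le\delta$.

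### C.1 A continuous-time tilt

Let $\bar X$ be the sample mean and $\tilde X_i=X_i-\bar X$. The selector forms $U_t$, $0\le t\le n$, by adding an independent Brownian bridge to $t\bar X$. Then $B_t=U_t-t\theta$ is a standard Brownian motion independent of $\theta$. The residuals $\tilde X_i$ are jointly independent of $(\theta,U)$. Define

$$m_t=\mathbb E[\theta\mid U_s,\ s\le t],\qquad\bar m=\frac1n\int_0^nm_t\,dt,\qquad w=\bar m-\bar X,$$

$$\Lambda=\int_0^n|\theta-m_t|^2dt\ge n|\theta-\bar m|^2.$$

Duncan's (1970) identity states that $\mathbb E\Lambda=2I(\theta;U)$. By sufficiency of $\bar X$, this equals $2\mathcal I$. Put

$$Z=-\gamma\int_0^n\langle\theta-m_t,dB_t\rangle-\frac{\gamma^2+b}2\Lambda.$$

Since $e^{Z+b\Lambda/2}$ is a stochastic exponential,

$$\mathbb Ee^{Z+b\Lambda/2}\le1,\qquad-\mathbb EZ=(\gamma^2+b)\mathcal I.\tag{12}$$

Substituting $dB_t=dU_t-\theta\,dt$ shows that

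$$Z=\frac{\delta n}2|\theta|^2-n\langle\theta,\delta\bar X+\kappa w\rangle+\text{a function of }U.\tag{13}$$

### C.2 Feasibility

Let $\Sigma=n^{-1}\sum_i\tilde X_i\tilde X_i^\top$ and $y_i=\langle\Sigma^{-1}w,\tilde X_i\rangle$. Let $G$ be the event that

$$\max_i|y_i|\le\rho_0,\qquad\Big\|\sum_{i\in F}\tilde X_i\tilde X_i^\top\Big\|\le C_1d\log n\quad\text{whenever }|F|\le d+1.$$

We claim that $\Pr(G^c)\le n^{-8}$. For $r\ge s$, the singular values of an $r\times s$ standard Gaussian matrix lie in $\sqrt r\pm(\sqrt s+t)$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).

Any $d+1$ residual rows are distributed as a contraction of a $(d+1)\times d$ Gaussian matrix. A union bound over at most $n^{d+1}$ sets proves the second condition with failure probability $n^{-10}$, for an absolute $C_1$. The same singular-value bound gives $\Sigma\succeq I_d/4$, except with probability $n^{-10}$.

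Next, $m_t-\theta=(B_t-\mathbb E[B_t\mid U_s,\ s\le t])/t$ has $L^r$ norm at most $C\sqrt{(d+r)/t}$. Integration gives $\|w\|_{L^r}\le C\sqrt{(d+r)/n}$. Taking $r=10\log n$ in Markov's inequality yields $|w|\le C\sqrt{(d+\log n)/n}$, except with probability $n^{-10}$.

By rotation invariance of the residuals and their independence from $w$, the direction of $y$ is uniform in $\mathbf 1^\perp$. On the preceding events, $|y|^2=nw^\top\Sigma^{-1}w\le4n|w|^2$. Spherical concentration gives $\max_i|y_i|\le C|w|\sqrt{\log n}\le C\sqrt\varepsilon\le\rho_0$, with another failure probability $n^{-10}$. This proves the claim.

### C.3 Rounding and loss

On $G$, the numbers $x_i=\delta+\kappa y_i$ lie in $[0,1]$ and satisfy

$$\sum_ix_i=n-k,\qquad\sum_ix_i\tilde X_i=\kappa nw.$$

While more than $d+1$ coordinates are fractional, some nonzero direction on them preserves these equations. Move along it by a mean-zero step that makes another coordinate integral. Round the remaining coordinates by Lemma 8, and let the result $\xi$ be the indicator of $T$.

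Put $\Delta=\sum_i(\xi_i-x_i)\tilde X_i$. By Eq. (13),

$$W=\exp(Z-\langle\Delta,\theta-\bar m\rangle)$$

has the form required by Lemma 6. Averaging over the rounding bounds it by

$$\exp\big(Z+\tfrac14C_1d\log n\,|\theta-\bar m|^2\big)\le e^{Z+b\Lambda/2}.$$

Thus $\mathbb E[W\mathbf 1_G]\le1$. Unbiasedness, Eq. (12), Cauchy–Schwarz, and the Itô isometry give

$$-\mathbb E[\mathbf 1_G\log W]=(\gamma^2+b)\mathcal I+\mathbb E[Z\mathbf 1_{G^c}]\le(\gamma^2+b)\mathcal I+n^{-4}\sqrt{2\mathcal I}.$$

Outside $G$, retain $[k]$ and take $W=dQ_{[k]}/dP$. This contributes $\Pr(G^c)$ to $\mathbb EW$ and $\mathbb E[L([k])\mathbf 1_{G^c}]$ to $-\mathbb E\log W$. Bounding the Gaussian density by its maximum and applying Jensen's inequality gives

$$L([k])\le\frac12\int\sum_{i>k}|X_i-\theta'|^2\,Q_{[k]}(d\theta').$$

If $\bar X_k$ is the mean of the first $k$ observations, then $\bar X_k-\theta'$ has the same marginal law as $\bar X_k-\theta$. Also $X_i-\bar X_k$ is centered Gaussian with covariance at most $2I_d$. Hence $\|L([k])\|_{L^2}\le Cnd\le Cn^2$, and the contribution outside $G$ is at most $C/n$. Lemma 6 and $\sqrt{2\mathcal I}\le1+\mathcal I$ complete the proof. □

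## D COMPLETE CONSTRUCTIONS FOR THEOREM 4

All upper bounds follow from Eq. (1), Corollary 2, and Theorem 3. We prove the lower bounds.

### D.1 A null hypothesis and many weak signals

Fix $s>0$, put $\alpha=\sqrt\rho/2$, and let $d\to\infty$ with $n$. The prior gives mass $1-\alpha$ to a null hypothesis and spreads mass $\alpha$ uniformly over $\sigma\in\{\pm1\}^d$. There are two versions.

* **Finite alphabet.** Symbols are pairs $(j,z)\in[d]\times\{\pm1\}$. The null is uniform, and $p_\sigma(j,z)=(1+\tau\sigma_jz)/(2d)$ with $\tau=\sqrt{s/n}$. Taking $d=\lfloor n/(4\lambda_n)\rfloor$ puts this model in $\mathcal F(\lambda_n)$ for large $n$.
* **Gaussian.** The null has mean zero, and hypothesis $\sigma$ has mean $\sigma\sqrt{s/(nd)}$.

In both versions, the log-likelihood ratio of a set $J$ against the null is

$$-|J|\,a_n+\langle\sigma,y_J\rangle,\qquad na_n\to s/2.\tag{14}$$

In the finite version, $a_n=-\frac12\log(1-\tau^2)$ and $y_{J,j}$ is $\operatorname{artanh}\tau$ times the signed count of $j$ in $J$. In the Gaussian version, $a_n=s/(2n)$ and $y_J=\sqrt{s/(nd)}\sum_{i\in J}X_i$. Mutual information is at most the average KL divergence to the null law, so

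$$\mathcal I\le\alpha s/2+o(1).\tag{15}$$

Under the null, for deterministic $J$ with $|J|/n\to t$,

$$|y_J|^2\to ts,\qquad\sum_jy_{J,j}^4\to0\quad\text{in probability}.\tag{16}$$

This is immediate in the Gaussian version. In the finite version, the sum of squared signed counts has mean $|J|$ and variance at most $2n^2/d$. The sum of their fourth powers has mean at most $n+3n^2/d$.

Write $y=y_{[n]}$. By Eq. (16), the averaged likelihood ratio $e^{-na_n}\prod_j\cosh y_j$ tends to one in null probability. It has mean one, so it also converges in $L^1$. Every convergence in null probability therefore holds under the prior predictive law as well.

The full posterior assigns the signals total mass $\alpha_n\to\alpha$. Given a signal, its signs are independent with means $\tanh y_j$. We will use that the KL divergence between signs with means $\tanh u$ and $\tanh v$ is $(1+o(1))(u-v)^2/2$ as $u,v\to0$.

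**A bound for every subset.** Define a distribution $P'$ that gives the signals total mass $\alpha_n/\sqrt\rho$ and, given a signal, makes the signs independent with means $\sqrt\rho\tanh y_j$. It is well defined with probability tending to one.

Let $r$ be the log-likelihood ratio of $T$, which vanishes at the null. The Gibbs variational inequality gives

$$L(S)=\mathbb E_Pr+\log\mathbb E_Pe^{-r}\ge\mathbb E_Pr-\mathbb E_{P'}r-D_{\rm KL}(P'\|P).$$

The terms linear in $\sigma$ cancel, so the right side is the same for every $k$-subset. By Eqs. (14) and (16),

$$\mathbb E_Pr-\mathbb E_{P'}r\to\frac{\alpha s}2\,\frac{(1-\sqrt\rho)(1-\rho)}{\sqrt\rho},\qquad D_{\rm KL}(P'\|P)\to\frac{\alpha s}2\,\frac{(1-\sqrt\rho)^2}{\sqrt\rho}+c_\rho.$$

Here $c_\rho$ is the KL divergence of Bernoulli$(1/2)$ from Bernoulli$(\alpha)$, which does not depend on $s$. Since $L_*\ge0$,

$$\liminf_n\mathbb EL_*\ge(1-\sqrt\rho)^2\frac{\alpha s}2-c_\rho.$$

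For large $s$, Eq. (1) then forces $\mathcal I\ge1$ for all large $n$. Divide by Eq. (15) and let $s\to\infty$. This proves both lower bounds $(1-\sqrt\rho)^2$.

**Uniform and proportional deletion.** By the chain rule for KL, if all coordinates of $y$ and $y_S$ tend to zero, then

$$L(S)\ge(\alpha+o(1))|y_T|^2/2.\tag{17}$$

For a fixed $S$, Eq. (16) makes the right side tend to $\alpha\delta s/2$. Exchangeability proves the assertion about uniform deletion.

Replacing the subset log-likelihood by $\rho$ times the full one also fails. The conditional signs then contribute $\alpha\delta^2s/2$ in the limit. The odds of a signal fall by the factor $e^{-\rho\delta s/2}$, contributing at least $\alpha\rho\delta s/2-\log2$. The total is at least $\alpha\delta s/2-\log2$.

**Dimension $d\gg n$.** Under the Gaussian null, all singular values of the $n\times d$ data matrix are $(1+o(1))\sqrt d$, and all column norms are $o(\sqrt d)$, in probability. Hence $|y_T|^2\to\delta s$ and $\max_j|y_{S,j}|\to0$, uniformly over $k$-subsets. Equations (15) and (17) now give the lower bound $1-\rho$ for $L_*$ itself.

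### D.2 Evidence carried by an absence

Suppose $\lambda_n\ll\log n$. Increasing $\lambda_n$ shrinks the class, so assume $\lambda_n\ge1$. Fix $0<\eta<\delta$, and use

$$K=\left\lfloor\frac n{(1+\eta)\log n}\right\rfloor$$

symbols. Hypothesis $0$ is uniform and has prior mass $\eta$. Hypothesis $j\in[K]$ has prior mass $(1-\eta)/K$. It gives symbol $j$ probability $\lambda_n/n$ and is uniform on the others. This model lies in $\mathcal F(\lambda_n)$ for large $n$.

The full sample identifies the hypothesis. To see this, put $t=\sqrt{\lambda_n\log n}$. Under hypothesis $j$, symbol $j$ appears more than $t$ times with probability at most $\lambda_n/t\to0$. Every other symbol, and every symbol under the null, has expected count at least $\mu=(1+\eta)\log n$. By the Chernoff bound, it appears at most $t$ times with probability at most

$$e^{-\mu}(e\mu/t)^t=n^{-1-\eta+o(1)}.$$

Thus naming the symbol that appears at most $t$ times, or $0$ if there is none, has error probability tending to zero. Fano's inequality gives $H(\theta\mid X)=o(\log n)$, so $\mathcal I=(1-\eta+o(1))\log n$.

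One observation favors $j$ over $0$ by a factor of at most $K/(K-1)$. Every $k$-subset therefore satisfies

$$Q_S(j)\le\frac{Q_S(j)}{Q_S(0)}\le\frac{e^{k/(K-1)}}{\eta K}\le n^{-(\delta-\eta)+o(1)}\qquad(j\ge1).$$

For a minimizing subset $S$,

$$\mathbb EL_*=\mathbb E[-\log Q_S(\theta)]-H(\theta\mid X)\ge(1-\eta)(\delta-\eta-o(1))\log n.$$

Divide by $\mathcal I$ and let $\eta\downarrow0$. This proves the remaining lower bound, which also applies to uniform deletion. □
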